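# The Equivalence Generated by Two-Step Lumping of Finite Markov Chains Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-step quotient merges a set of equally labelled states when all its predecessors behave alike on passing through it. The principle is known as Kripke minimization equivalence (KME) for Kripke structures and as weighted lumping for Markov chains. We prove that it is undecidable whether two finite labelled Markov chains with rational probabilities are connected by a sequence of such quotients and their inverses. It is also undecidable whether they are quotients of a single finite chain. Both results hold for irreducible, trace-equivalent chains with a fixed number of states. No algorithm approximates, within a factor $o(n)$, the least number of states obtainable from an $n$-state chain by these transformations. Finally, we consider quotients without inverses, over unrestricted label sets. For Kripke structures and Markov chains alike, it is NP-hard to distinguish systems that have a quotient with at most $n^\varepsilon$ states from systems that have no proper quotient.

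## 1 Introduction

Quotienting is a standard defence against large state spaces in model checking. Bisimulation is particularly convenient for this purpose. It has a unique coarsest quotient, computable in polynomial time, and nothing is gained by splitting states before merging them. For linear-time properties, however, bisimulation keeps more states than necessary.

Sharma [16] proposed a more permissive rule for Kripke structures, called Kripke minimization equivalence (KME), together with a weak variant (WKME). A class $C$ of states may be collapsed if all predecessors of $C$ reach the same classes in two steps through $C$. The rule comes from Markov chains, where it appears as T-lumpability [1], weighted lumpability [18] and weighted probabilistic equivalence (WPE) [17]. The purpose of this theory is an efficient reduction algorithm that improves on bisimulation, and [16] leaves such an algorithm open.

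There are two ways to use the rule. One may only merge states. Or one may treat the rule as an equation between a system and its quotient, as process algebra does, and apply it in both directions. We call the resulting equivalence *convertibility*. It is contained in every equivalence that identifies each system with its two-step quotients. On irreducible Markov chains it lies between probabilistic bisimilarity and trace equivalence, both of which are decidable in polynomial time [7, 21].

This paper shows that convertibility of Markov chains is nevertheless undecidable, and that merging alone is intractable in both models.

**Contributions.**

- Convertibility of finite labelled Markov chains with rational probabilities is $\Sigma^0_1$-complete. So is the existence of a finite chain that has two given chains as WPE quotients. This holds for irreducible, trace-equivalent chains of a fixed size that have the same underlying Kripke structure and differ in one row (Theorem 3, Corollary 1).
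- There is a constant $n_0$ such that, for every sufficiently large $n$, no algorithm separates the $n$-state chains convertible to $n_0$ states from those that cannot be converted to $n-n_0$ or fewer states (Corollary 2).
- Over unrestricted label sets, it is NP-complete to decide whether there is a KME, WKME or WPE other than the identity. For every $\varepsilon>0$, hardness persists when the positive instances have a quotient with at most $n^\varepsilon$ states (Theorem 4).

The undecidability results concern Markov chains. We make no such claim for Kripke structures.

**Related work.** Bernardo [2] axiomatizes Markovian testing equivalence on nonrecursive processes. The characteristic axiom defers a choice by one step and is the algebraic form of the two-step rule. Our results concern systems with cycles. For nondeterministic automata, Hutagalung, Lange and Lozes [12] show that simulation with delayed choices is EXPTIME-complete. Trace refinement of labelled Markov decision processes is undecidable [9], by a reduction that uses nondeterminism. Crane, Holroyd and Russell [6] study couplings of Markov chains with a common image. Minimization of nondeterministic automata is hard, even approximately [10, 13]; Theorem 4 concerns the more modest task of finding any proper two-step quotient.

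Section 5 adapts several known devices. These are the numerical coding of correspondence problems (see Rote [15]), its use for attractors of affine contractions (Dube [8]), a restart matrix (Blondel and Tsitsiklis [4]), and Turakainen's embedding into stochastic matrices [20]. The invariant of Section 3 is a delayed form of Blackwell's comparison of information [3], and our size bound uses a Hankel rank argument [5]. The main new step is Section 4, which connects two-step quotients with invariant polytopes.

**Organisation of the paper.** Section 2 fixes the models. Section 3 introduces convertibility and an invariant for it. Section 4 constructs chains whose convertibility is governed by a set of matrices, and Section 5 derives undecidability. Section 6 treats quotienting. Section 7 concludes.

## 2 Preliminaries

All systems are finite. Distributions are row vectors, often written as formal sums of states, and $\|\cdot\|$ is the maximum norm.

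**Definition 1 (KS, KME [16]).** A *Kripke structure* (KS) is a tuple $(S,\to,L,s_0)$ with a total transition relation $\to$, a labelling $L$ and an initial state $s_0$. An equivalence on $S$ is a *KME* if equivalent states have equal labels and the following holds for all classes $C,E$. Either every predecessor $s$ of $C$ has a path $s\to t\to t'$ with $t\in C$ and $t'\in E$, or none has.

The weak variant WKME abstracts from *stutter steps*, that is, transitions between equally labelled states. We use it only on structures without stutter steps, where it coincides with KME.

**Definition 2 (DTMC).** A labelled *discrete-time Markov chain* (DTMC) is a tuple $\mathcal D=(S,P,L,s_0)$ with a stochastic matrix $P$. It is *rational* if $P$ is. Its underlying KS has $s\to t$ iff $P(s,t)>0$. Two DTMCs are *trace equivalent* if their label sequences have the same law.

We write $P(s,C)=\sum_{t\in C}P(s,t)$. The law of the run $X_0,X_1,\dots$ with $X_0=s$ is denoted $\Pr_s$.

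**Assumptions.** As in [16], every state has a predecessor, and no other state shares the label of $s_0$. Inputs to algorithms are rational. All other chains may have real probabilities.

**Definition 3 (WPE, quotient [17]).** An equivalence on the states of a DTMC is a *WPE* if equivalent states have equal labels and, for all classes $C,E$, the number
$$\frac{1}{P(s,C)}\sum_{t\in C}P(s,t)P(t,E)$$
is the same for all $s$ with $P(s,C)>0$. The *quotient* has the classes as states and this number as the probability of moving from $C$ to $E$.

Thus $\mathcal D'=(S',P',L',s_0')$ is, up to isomorphism, a quotient of $\mathcal D$ iff there is a surjection $f:S\to S'$ that preserves labels and the initial state and satisfies
$$\sum_{t\in C}P(s,t)P(t,E)=P(s,C)\,P'(C,E)\qquad(s\in S,\ C,E\in S').\tag{1}$$
Here and below, a state of $\mathcal D'$ is identified with its preimage under $f$.

Equation (1) holds automatically for a class $C$ if $P(t,E)=P'(C,E)$ for all $t\in C$ and all $E$. We call such a class *ordinary*. Probabilistic bisimulations are the WPEs whose classes are all ordinary. Every WPE is a KME of the underlying KS.

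## 3 Two-Step Convertibility

**Definition 4 (Convertibility).** DTMCs $\mathcal D$ and $\mathcal D'$ are *convertible in $k$ steps* if there is a sequence $\mathcal D=\mathcal E_0,\dots,\mathcal E_k=\mathcal D'$ in which, of any two neighbours, one is a quotient of the other. We write $\mathcal D\approx\mathcal D'$ if this holds for some $k$. A *common extension* of $\mathcal D$ and $\mathcal D'$ is a DTMC that has both as quotients. We write $\min(\mathcal D)$ for the least number of states of a DTMC convertible with $\mathcal D$.

**Lemma 1.** *Let $f$ preserve labels and the initial state and satisfy (1). Then $P(s_0,C)=P'(s_0',C)$ for all $C$, and for all $s\in S$ and $n\ge1$,*
$$\Pr\nolimits_s(X_1\in C_1,\dots,X_n\in C_n)=P(s,C_1)P'(C_1,C_2)\cdots P'(C_{n-1},C_n).\tag{2}$$

*Proof.* For the first claim, apply (1) to the class $\{s_0\}$ and a predecessor of $s_0$. Equation (2) is trivial for $n=1$. For $n\ge2$, condition on $X_1$ and use induction. The left side becomes
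$$\sum_{t\in C_1}P(s,t)P(t,C_2)\prod_{i=2}^{n-1}P'(C_i,C_{i+1}),$$
and (1) applies. ∎

In particular, convertible chains are trace equivalent. To separate trace-equivalent chains, we measure how useful it is to see the current state. Fix two labels $\oplus$ and $\ominus$.

**Definition 5 (Advantage).** For a label word $u$ of length $n$, let
$$\alpha_u(s)=\Pr\nolimits_{s_0}\big(L(X_1)\cdots L(X_n)=u,\ X_n=s\big).$$
Let $p_s(w)$ be the probability under $\Pr_s$ that $L(X_1)L(X_2)\cdots$ begins with $w$, and put $\delta_s(w)=p_s(w\oplus)-p_s(w\ominus)$. The *advantage* is
$$\mathrm{Adv}_{\mathcal D}(u,w)=\sum_{s\in S}\alpha_u(s)\,|\delta_s(w)|.$$

This is the best expected gain of a gambler who sees the state after $u$ and places a unit bet on $\oplus$ against $\ominus$ if $w$ follows.

**Lemma 2.** *If $\mathcal D$ and $\mathcal D'$ are convertible in $k$ steps, then for all words $u,x,w$ with $u$ nonempty and $|x|=k$,*
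$$\mathrm{Adv}_{\mathcal D}(u,xw)\le \mathrm{Adv}_{\mathcal D'}(ux,w).\tag{3}$$

*Proof.* Let $\mathcal E'$ be a quotient of $\mathcal E$, and mark its quantities with primes. Summing (2) over class sequences with prescribed labels gives
$$\sum_{t\in C}P(s,t)\,\delta_t(w)=P(s,C)\,\delta'_C(w).\tag{4}$$
Lemma 1 also gives $\alpha'_u(C)=\sum_{t\in C}\alpha_u(t)$.

By (4), $\delta_s(aw)=\sum_{C:L'(C)=a}P(s,C)\delta'_C(w)$. The triangle inequality yields
$$\mathrm{Adv}_{\mathcal E}(u,aw)\le\mathrm{Adv}_{\mathcal E'}(ua,w).\tag{5}$$

Next write $u=u^-b$ with $b$ a label, and let $C$ have label $b$. Multiplying (4) by $\alpha_{u^-}(s)$ and summing over $s$ gives
$$\sum_{t\in C}\alpha_u(t)\delta_t(w)=\alpha'_u(C)\delta'_C(w).$$
Hence $\mathrm{Adv}_{\mathcal E'}(u,w)\le\mathrm{Adv}_{\mathcal E}(u,w)$ for every $w$. Together with (5) for the identity quotient, this gives
$$\mathrm{Adv}_{\mathcal E'}(u,aw)\le\mathrm{Adv}_{\mathcal E}(u,aw)\le\mathrm{Adv}_{\mathcal E}(ua,w).$$
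So (3) holds for one step in either direction. The general case follows by induction on $k$. ∎

Intuitively, each step of a conversion can postpone the information held in the state by at most one transition.

## 4 Reservoir Chains

In this section we turn a set of stochastic matrices into trace-equivalent chains. An invariant polytope for the matrices gives a common extension of the chains. An expanding orbit rules out every conversion.

Let $\gamma=(1/d,\dots,1/d)\in\mathbb R^d$, and let $Z$ be the set of $v\in\mathbb R^d$ with $\sum_iv(i)=0$ and $\|v\|\le1/d$.

**Definition 6 (Matrix system).** A *matrix system* consists of

- a finite alphabet $\Sigma$ and positive, rational, doubly stochastic $d\times d$ matrices $M_a$ for $a\in\Sigma$;
- a rational number $\lambda\in(0,1/4]$;
- a rational vector $v_0\in Z$ with $\|v_0\|<1/d$ and $v_0(1)\ne0$.

For $w=a_1\cdots a_n$ put $M_w=M_{a_1}\cdots M_{a_n}$ and $v\cdot w=\lambda^{-n}vM_w$.

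The system is *confined* if there is a finite set $V\subseteq Z\cap\mathbb Q^d$, containing $0$ and $v_0$, such that $v\cdot a\in\operatorname{conv}V$ for all $v\in V$ and $a\in\Sigma$. It is *expanding* if $v_0\cdot w=\theta v_0$ for some word $w$ and some $\theta>1$.

All chains in this section have the following shape. Put $\Gamma=\Sigma\cup\{\#\}$.

**Definition 7 (Clocked chain).** Take a finite set $Q$, stochastic matrices $A_a$ on $Q$ for $a\in\Sigma$, a function $\beta:Q\to[-1,1]$, and distributions $\mu_0,\dots,\mu_{N-1}$ on $Q$. The associated *clocked chain* has the states
$$s_0,\qquad c_0,\dots,c_{N-1},\qquad (q,a)\in Q\times\Gamma,\qquad\oplus,\ \ominus.$$
The clock states $c_j$ share a label $\mathsf c$, the state $(q,a)$ has label $a$, and $\oplus,\ominus$ are their own labels. The transitions are:

- $s_0$ moves to $c_0$, and $\oplus,\ominus$ move to $s_0$;
- $c_j$ moves to $c_{(j+1)\bmod N}$ with probability $1/2$, and to $(q,a)$ with probability $\mu_j(q)/(2|\Gamma|)$;
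- for $a\in\Sigma$, the state $(q,a)$ moves to $(q',a')$ with probability $A_a(q,q')/|\Gamma|$;
- $(q,\#)$ moves to $\oplus$ with probability $(1+\beta(q))/2$, and otherwise to $\ominus$.

**Definition 8 (Reservoir chains).** Given a matrix system, let $G=\{1,\dots,d\}\times\{+1,-1\}$ and $Q=G\cup\{z\}$. For $y\in\mathbb R^d$, let $g(y)$ be the vector giving weight $y(i)/2$ to each of $(i,+1)$ and $(i,-1)$. Define
$$zA_a=\lambda z+(1-\lambda)g(\gamma),\qquad (i,\sigma)A_a=\sum_jM_a(i,j)\,(j,\sigma).$$
Put $\beta(1,\sigma)=\sigma$, and $\beta=0$ elsewhere. For $v\in Z$ let
$$\mu(v)=\tfrac23z+\tfrac13g(\gamma+v).$$
The chain $\mathcal D_N$ is the clocked chain with $\mu_0=\mu(v_0)$ and $\mu_j=\mu(0)$ for $0<j<N$. The chain $\mathcal D^\circ$ is the clocked chain with one clock state and $\mu_0=\mu(0)$.

These chains are rational and irreducible. They are also trace equivalent. Between visits to $s_0$, each emits a geometric number of labels $\mathsf c$, then independent uniform letters of $\Gamma$ up to the first $\#$, and then $\oplus$ or $\ominus$. Given the earlier labels, this last choice is fair, by symmetry in the sign $\sigma$.

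The chains $\mathcal D_1$ and $\mathcal D^\circ$ have the same underlying KS and differ only in the row of $c_0$.

We call $z$ the *reservoir*. To reconcile $\mu(v_0)$ with $\mu(0)$, we couple two runs and let one leave the reservoir a step before the other. The discrepancy is then passed on to the mass that remains in the reservoir. This mass shrinks by the factor $\lambda$ at each step, so after a word $w$ the discrepancy per unit of mass is $v_0\cdot w$. If that vector stays in an invariant polytope, a finite chain can store it by choosing a random vertex.

**Theorem 1.** *If the matrix system is confined, then for every $N\ge1$ the chains $\mathcal D_N$ and $\mathcal D^\circ$ have a rational common extension.*

*Proof.* Let $V$ be as in Definition 6. We construct a clocked chain $\mathcal H$ on
$$\hat Q=\{z_v:v\in V\}\cup\{(h,z),(z,h),(h,h):h\in G\}.$$
Let $\pi_1,\pi_2:\hat Q\to Q$ be the coordinate projections, with $\pi_1(z_v)=\pi_2(z_v)=z$. We extend them linearly to vectors. Write $g_1(y)$, $g_2(y)$ and $g_{12}(y)$ for the images of $g(y)$ under $h\mapsto(h,z)$, $h\mapsto(z,h)$ and $h\mapsto(h,h)$, respectively. For $v\in V$ put
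$$\hat\mu(v)=\tfrac13\big(z_v+g_1(\gamma+v)+g_2(\gamma)\big).$$
This is a distribution, and
$$\pi_1\hat\mu(v)=\mu(v),\qquad\pi_2\hat\mu(v)=\mu(0).\tag{6}$$

*Transitions.* Under $\hat A_a$, each of $(h,z),(z,h),(h,h)$ moves to $(h',h')$ with probability $A_a(h,h')$. On these three states put $\hat\beta=\beta(h)$, and put $\hat\beta(z_v)=0$.

For $v\in V$ and $a\in\Sigma$, choose a rational convex combination $v\cdot a=\sum_{v'\in V}t_{v'}v'$ and set
$$z_v\hat A_a=3\lambda\sum_{v'\in V}t_{v'}\hat\mu(v')+g_{12}\big((1-3\lambda)\gamma-\lambda\,(v\cdot a)\big).\tag{7}$$
This vector has mass one. It is nonnegative because $\lambda\le1/4$ and $\|v\cdot a\|\le1/d$. The chain $\mathcal H$ has $N$ clock states, with entry distribution $\hat\mu(v_0)$ at $c_0$ and $\hat\mu(0)$ at the others.

*The maps.* Define $f_1:\mathcal H\to\mathcal D_N$ and $f_2:\mathcal H\to\mathcal D^\circ$ by $f_i(q,a)=(\pi_iq,a)$. Both fix $s_0,\oplus,\ominus$. The map $f_1$ fixes the clock states, and $f_2$ sends them all to $c_0$.

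By (6) and the definition of the transitions, every class of $f_i$ is ordinary, except possibly the classes $C_{i,a}=\pi_i^{-1}(z)\times\{a\}$ for $a\in\Gamma$. It remains to verify (1) for these.

The restriction of any row of $\mathcal H$ to $\hat Q\times\{a\}$ is a nonnegative combination of vectors $\hat\mu(v)$ and diagonal states $(h,h)$. Diagonal states do not lie over $z$, and (1) is linear in the row $P(s,\cdot)$. So it suffices to check the restrictions of $3\hat\mu(v)$ to $\pi_1^{-1}(z)$ and to $\pi_2^{-1}(z)$. These are
$$r_1=z_v+g_2(\gamma),\qquad r_2=z_v+g_1(\gamma+v),$$
and each has mass $2$.

Let $a\in\Sigma$. From (6), (7) and $\lambda(v\cdot a)=vM_a$ we obtain
$$\begin{aligned}\pi_1(z_v\hat A_a)&=2\lambda z+g\big((1-2\lambda)\gamma\big),\\ \pi_2(z_v\hat A_a)&=2\lambda z+g\big((1-2\lambda)\gamma-vM_a\big).\end{aligned}$$
Moreover, $\pi_1(g_2(\gamma)\hat A_a)=g(\gamma)$ and $\pi_2(g_1(\gamma+v)\hat A_a)=g(\gamma+vM_a)$. Therefore
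$$\pi_i(r_i\hat A_a)=2\lambda z+2(1-\lambda)g(\gamma)=2\,zA_a\qquad(i=1,2).$$
This is (1) for $C_{i,a}$. For $a=\#$, sign symmetry gives $\sum_qr_i(q)\hat\beta(q)=0=2\beta(z)$, which is (1) for $C_{i,\#}$.

Finally, delete the unreachable states of $\mathcal H$. This preserves (1) and leaves an irreducible chain. By Lemma 1 both maps are still surjective, since their targets are irreducible. ∎

**Theorem 2.** *If the matrix system is expanding, then $\mathcal D_N\not\approx\mathcal D^\circ$ and $\min(\mathcal D_N)\ge N$ for every $N\ge1$.*

*Proof.* We first compute the advantage in $\mathcal D_N$. Let $j\ge0$, and put $v=v_0$ if $N$ divides $j$ and $v=0$ otherwise. Let $u=u^-a\in\Sigma^+$ with $a\in\Sigma$, and let $u'\in\Sigma^*$. Induction on $|u^-|$ gives
$$\mu(v)A_{u^-}=\tau z+g(y),\quad\text{where }\ \tau=\tfrac23\lambda^{|u|-1},\quad y=(1-\tau)\gamma+\tfrac13vM_{u^-}.$$
Multiplied by $2^{-j-1}|\Gamma|^{-|u|}$, this is the vector $\alpha_{\mathsf c^{j+1}u}$ on $Q\times\{a\}$.

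For $s=(z,a)$ we have $\delta_s(u'\#)=0$. For $s=((i,\sigma),a)$ we have
$$\delta_s(u'\#)=\sigma\,|\Gamma|^{-|u'|-1}M_{au'}(i,1).$$
Hence, with $n=|uu'|$,
$$2^{j+1}|\Gamma|^{n+1}\,\mathrm{Adv}_{\mathcal D_N}(\mathsf c^{j+1}u,\,u'\#)=\frac{1-\frac23\lambda^{|u|-1}}{d}+\frac{\lambda^n}{3}\,(v\cdot uu')(1).\tag{8}$$
The same formula holds for $\mathcal D^\circ$, with $v=0$ for every $j$.

*An asymptotic invariant.* Let $\mathcal D'$ be convertible with $\mathcal D_N$ in $k$ steps, and let $v_0\cdot w=\theta v_0$ with $\theta>1$. For large $m$ put $n=m|w|$, and write $w^m=uxx'$ with $|x|=|x'|=k$ and $u$ nonempty. Define
$$R_m(j)=2^{j+1}|\Gamma|^{n+1}\,\mathrm{Adv}_{\mathcal D'}(\mathsf c^{j+1}ux,\,x'\#).$$
Lemma 2, applied in both directions, gives
$$\mathrm{Adv}_{\mathcal D_N}(\mathsf c^{j+1}u,\,xx'\#)\le\mathrm{Adv}_{\mathcal D'}(\mathsf c^{j+1}ux,\,x'\#)\le\mathrm{Adv}_{\mathcal D_N}(\mathsf c^{j+1}uxx',\,\#).$$
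Let $\chi(j)$ be $1$ if $N$ divides $j$, and $0$ otherwise. By (8),
$$\Big|R_m(j)-\frac1d-\frac{\lambda^n\theta^m v_0(1)}{3}\chi(j)\Big|\le\lambda^{n-2k-1}.$$
Since $k$ is fixed and $\theta>1$, it follows that
$$\widetilde R_m(j):=\frac{3\,(R_m(j)-1/d)}{\lambda^n\theta^mv_0(1)}\longrightarrow\chi(j)\qquad(m\to\infty).\tag{9}$$
For $\mathcal D'=\mathcal D^\circ$, formula (8) would give $\widetilde R_m(0)\to0$, whereas $\chi(0)=1$. Thus $\mathcal D_N\not\approx\mathcal D^\circ$.

*The size bound.* Let $S'$ be the state set of $\mathcal D'$. Conditioning on the state reached after $\mathsf c^{i+1}$ gives
$$R_m(i+j)=\sum_{s:\,L'(s)=\mathsf c}2^i\alpha'_{\mathsf c^{i+1}}(s)\,\psi_{m,j}(s),$$
where $\psi_{m,j}$ does not depend on $i$. The initial state is not labelled $\mathsf c$, so the matrix $(R_m(i+j))_{0\le i,j<N}$ has rank at most $|S'|-1$. Therefore $(\widetilde R_m(i+j))_{0\le i,j<N}$ has rank at most $|S'|$. By (9) it converges to a permutation matrix, so it is invertible for large $m$. Hence $|S'|\ge N$. ∎

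**Example 1.** Take $d=2$, $\Sigma=\{a\}$, $\lambda=1/4$, $v_0=(1/4,-1/4)$ and
$$M_a=\frac12\begin{pmatrix}1+p&1-p\\1-p&1+p\end{pmatrix}$$
for a rational $p\in[0,1)$. Then $v_0\cdot a=4p\,v_0$. The system is confined for $p\le1/4$, with $V=\{0,v_0\}$, and expanding for $p>1/4$. So the 14-state chains $\mathcal D_1$ and $\mathcal D^\circ$ are trace equivalent for every $p$, but convertible exactly when $p\le1/4$.

## 5 Undecidability of Convertibility

A matrix system need not be either confined or expanding. We show that no algorithm separates these two cases.

Fix a deterministic one-tape Turing machine $U$ that, on input $e$, simulates the $e$-th program on $e$. It accepts if the result is $1$, halts without accepting if the result is $0$, and runs forever otherwise. Let $\mathit{Acc}$ and $\mathit{Rej}$ be the sets of inputs of the first and second kind. We use two classical facts.

**Fact 1** (see [14]). The sets $\mathit{Acc}$ and $\mathit{Rej}$ are effectively inseparable. Consequently, a set that contains $\mathit{Rej}$ and is disjoint from $\mathit{Acc}$ is undecidable. If it is recursively enumerable, then it is creative and hence $\Sigma^0_1$-complete.

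**Fact 2.** There is a constant $r$ such that from $e$ one can compute pairs of nonempty words $(\xi_i,\eta_i)$, $0\le i\le r$, with the following property. Call a finite or infinite sequence $i_1i_2\cdots$ over $\{1,\dots,r\}$ a *match* if
$$\xi_0\xi_{i_1}\xi_{i_2}\cdots=\eta_0\eta_{i_1}\eta_{i_2}\cdots.$$
If $e\in\mathit{Acc}$, there is a finite match. If $e\in\mathit{Rej}$, there is no match, finite or infinite.

Fact 2 is the standard reduction to the modified Post correspondence problem [11, Sect. 8.5], applied to $U$. Only the initial pair depends on $e$. Until an accepting state occurs, every partial solution in that reduction spells out the computation of $U$, with the second word one configuration ahead of the first. If $U$ halts without accepting, no pair can consume the last state symbol. The partial solutions then have bounded length, which also excludes infinite matches.

**Lemma 3.** *From $e$ one can compute a matrix system with $d=8$ and $\Sigma=\{0,\dots,r\}$ that is expanding if $e\in\mathit{Acc}$ and confined if $e\in\mathit{Rej}$.*

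*Proof.* *Affine contractions.* Identify the letters of the words in Fact 2 with nonzero digits in a base $B\ge3$. Write $[\xi]$ for the number with expansion $0.\xi$. For nonempty $\xi$ it lies in $[1/B,1]$. Distinct finite words of length at most $n$ have values at least $B^{-n}$ apart. Distinct infinite words have distinct values, because the digit $0$ does not occur.

Let $\ell$ be the maximal length of the words $\xi_i,\eta_i$ for $0\le i\le r$. For $1\le i\le r$, consider the substitution
$$s\mapsto[\xi_i]+B^{-|\xi_i|}s,\qquad t\mapsto[\eta_i]+B^{-|\eta_i|}t,\qquad\epsilon\mapsto B^{-2\ell}\epsilon.$$
It acts on the six coordinates $(s,t,s^2,st,t^2,\epsilon)$ by a rational affine map $F_i:\mathbb R^6\to\mathbb R^6$. The Lipschitz constant of $F_i$ is at most $2/B+1/B^2\le7/9$. Let $O\subseteq[0,1]^6$ be the orbit of $x_0=(0,0,0,0,0,1)$ under these maps.

Expanding the expression
$$1-\big([\xi_0]+B^{-|\xi_0|}s-[\eta_0]-B^{-|\eta_0|}t\big)^2+\tfrac12B^{-2\ell}\epsilon$$
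in the six coordinates defines a rational affine function $\varphi$ on $\mathbb R^6$. At the point $x=F_{i_1}\circ\dots\circ F_{i_n}(x_0)$ it takes the value
$$\varphi(x)=1-\big([\xi_0\xi_{i_1}\cdots\xi_{i_n}]-[\eta_0\eta_{i_1}\cdots\eta_{i_n}]\big)^2+\tfrac12B^{-2\ell(n+1)}.\tag{10}$$

*The system.* Define linear maps $T_0,\dots,T_r$ on $\mathbb R^7$ by
$$(1,x)T_i=(1,F_i(x))\quad(1\le i\le r),\qquad(1,x)T_0=\varphi(x)\,(1,x_0).$$
The map $\iota(y)=\frac1{200}\big(y,-\sum_jy(j)\big)$ is an isomorphism from $\mathbb R^7$ onto the zero-sum vectors of $\mathbb R^8$. It sends $[-2,2]^7$ to vectors of norm less than $1/8$.

Define the matrix $\widetilde T_a$ by $\iota(y)\widetilde T_a=\iota(yT_a)$ and $\gamma\widetilde T_a=0$. Its row and column sums vanish. Let $\mathbf J$ be the all-ones matrix, and compute a rational $\lambda\in(0,1/4]$ such that all matrices
$$M_a=\tfrac18\mathbf J+\lambda\widetilde T_a$$
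are positive. They are doubly stochastic, and $\iota(y)\cdot a=\iota(yT_a)$. With $v_0=\iota(1,x_0)$ we obtain a matrix system.

*The accepting case.* Let $i_1\cdots i_n$ be a match. The value $\theta$ in (10) then exceeds $1$. The word $w=i_n\cdots i_10$ satisfies $v_0\cdot w=\theta v_0$, so the system is expanding.

*The rejecting case.* We claim that $0<\varphi<1$ on the closure of $O$. On $O$ itself, the square in (10) is less than $1$ and at least $B^{-2\ell(n+1)}$, since there is no finite match.

Any other point of the closure is a limit of orbit points with $n\to\infty$. Along a subsequence, their index words converge to an infinite word $i_1i_2\cdots$. The value of $\varphi$ at the limit is
$$1-\big([\xi_0\xi_{i_1}\cdots]-[\eta_0\eta_{i_1}\cdots]\big)^2.$$
This lies in $(0,1)$, since there is no infinite match. The claim follows.

Let $K$ be the convex hull of the closure of $O$. It is compact, each $F_i$ maps it into itself, and $0<\varphi<1$ on it. Write $K_\rho$ for its closed $\rho$-neighbourhood, and choose $\rho\in(0,1)$ with $0<\varphi<1$ on $K_\rho$.

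Cover $K_{7\rho/9}$ by finitely many rational cubes that meet it and have diameter less than $2\rho/9$. Their convex hull $Y$ is a rational polytope with $K_{7\rho/9}\subseteq Y\subseteq K_\rho$. Hence
$$F_i(Y)\subseteq F_i(K_\rho)\subseteq K_{7\rho/9}\subseteq Y.$$
The polytope $\Pi=\operatorname{conv}\big(\{0\}\cup(\{1\}\times Y)\big)\subseteq[-2,2]^7$ is therefore invariant under $T_1,\dots,T_r$. It is invariant under $T_0$ because $x_0\in Y$ and $0<\varphi<1$ on $Y$. The vertices of $\iota(\Pi)$, together with $0$ and $v_0$, form a set $V$ as in Definition 6. ∎

**Theorem 3.** *There are a constant $n_0$, a finite label set, and an algorithm with the following behaviour. Given $e$ and $N\ge1$, it constructs irreducible, rational, trace-equivalent DTMCs $\mathcal D^\circ$ and $\mathcal D_N$ over this label set, with $n_0$ and $N+n_0-1$ states respectively, such that:*

1. *if $e\in\mathit{Rej}$, then $\mathcal D_N$ and $\mathcal D^\circ$ have a rational common extension;*
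2. *if $e\in\mathit{Acc}$, then $\mathcal D_N\not\approx\mathcal D^\circ$ and $\min(\mathcal D_N)\ge N$.*

*For $N=1$, the two chains have the same underlying KS and differ in one row.*

*Proof.* Apply Definition 8 to the system of Lemma 3, and use Theorems 1 and 2. The constant is $n_0=4+17(r+2)$. ∎

In the first case, one splitting step followed by one merging step suffices. In the second case no conversion exists, whatever its length and whatever real probabilities it uses.

**Corollary 1.** *For pairs of rational DTMCs, convertibility and the existence of a common extension are $\Sigma^0_1$-complete. Every relation between these two is undecidable. Hardness holds already for the pairs of Theorem 3 with $N=1$.*

*Proof.* For any such relation, the set of $e$ for which it relates $\mathcal D_1$ and $\mathcal D^\circ$ contains $\mathit{Rej}$ and avoids $\mathit{Acc}$. By Fact 1, it remains to show that the two named relations are recursively enumerable.

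Enumerate the possible sequences of state sets, labellings and quotient maps. For each, the existence of transition matrices satisfying (1) and our assumptions is a first-order sentence over the real field. Such sentences are decidable [19]. ∎

The same argument shows that the size of a smallest common extension, when one exists, has no computable bound in terms of the input.

**Corollary 2.** *For each $n\ge2n_0$, no algorithm that halts on all rational $n$-state DTMCs separates those with $\min(\mathcal D)\le n_0$ from those with $\min(\mathcal D)>n-n_0$. In particular, no algorithm approximates $\min(\mathcal D)$ within a factor $o(n)$.*

*Proof.* Take $N=n-n_0+1$ in Theorem 3. A separating algorithm would contradict Fact 1. An approximation within a factor $o(n)$ would give such an algorithm for some fixed large $n$. ∎

**Remark 1.** Weighted lumping of continuous-time chains [18] requires equal exit rates within each class, together with the rate version of Definition 3. Exit rates are thus preserved in both directions of a conversion. If they all equal $1$, the definition is Definition 3. So Theorem 3 and its corollaries also hold in continuous time.

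## 6 Hardness of Quotienting

If states may only be merged, there are finitely many candidates and the best quotient is computable. This is the setting of the algorithm asked for in [16]. We show that finding any proper quotient is already hard. In this section the label set is part of the input.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following cases for an irreducible rational DTMC with $n$ states and no stutter steps:*

1. *the DTMC has a WPE with at most $n^\varepsilon$ classes;*
2. *the identity is the only KME of the underlying KS.*

*Proof.* We reduce from 3-SAT, with each clause $\kappa$ a set of three literals over distinct variables. Let $N\ge2$.

*States.* Each of the following groups has its own label:

- $\{u_0,u_1\}$;
- $\{c_0,\dots,c_{N-1}\}$;
- $\{c'_0,\dots,c'_{N-1}\}$;
- for each variable $x$, the group $G_x=\{m_x\}\cup\{a^0_\ell,a^1_\ell,a^*_\ell,b_\ell:\ell\in\{x,\neg x\}\}$;
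- for each clause $\kappa$, the group $G_\kappa=\{d_{\kappa,J}:J\subseteq\kappa\}$.

All other states have unique labels. They are $s_0$, a state $o$, a state $o_\ell$ for each literal, and the probes introduced below.

*Transitions.* For $i,j\in\{0,1\}$ define the distributions
$$\nu_x^{ij}=\tfrac13(m_x+a^i_x+a^j_{\neg x}),\qquad\nu_\ell=\tfrac13(2b_\ell+a^*_{\neg\ell}).$$
The variable and clause states have the rows
$$\begin{aligned}
m_x&\mapsto o, & a^i_\ell&\mapsto\tfrac12o_\ell+\tfrac12u_i,\\
b_\ell&\mapsto\tfrac12o+\tfrac14o_\ell+\tfrac14u_0,\qquad & a^*_\ell&\mapsto\tfrac12o_\ell+\tfrac14u_0+\tfrac14u_1,
\end{aligned}$$
$$d_{\kappa,J}\mapsto\tfrac13\Big(\sum_{\ell\in J}\nu_\ell+\sum_{\ell\in\kappa\setminus J}\nu^{00}_{\operatorname{var}(\ell)}\Big).$$
The state $u_i$ moves uniformly to the states $d_{\kappa,J}$ with $|J|\equiv i\pmod2$. The clock rows are
$$c_0\mapsto\tfrac12c'_0+\tfrac12u_0,\qquad c_j\mapsto\tfrac12c'_j+\tfrac12u_1\ \ (j\ne0),\qquad c'_j\mapsto c_{(j+1)\bmod N}.$$

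For each distribution $\nu^{ij}_x$ there is a *probe* state with that row. For each state $a^*_\ell$, $b_\ell$ and $d_{\kappa,J}$ there is a probe that moves to it with probability one. The state $s_0$ moves uniformly to the probes and $c_0$. The states $o$ and $o_\ell$ return to $s_0$. The resulting chain is irreducible and has no stutter steps.

Let $n_1$ be the number of states outside the clock, which does not depend on $N$. Take $N=(n_1+2)^{\lceil1/\varepsilon\rceil}$. Then the construction takes polynomial time and $n_1+2\le n^\varepsilon$.

*A satisfying assignment gives case 1.* Merge $u_0$ with $u_1$, and collapse each of the two clock groups. For each true literal $\ell$ with variable $x$, form the classes
$$C_\ell=\{m_x,a^0_\ell,a^1_\ell,b_\ell\},\qquad C'_\ell=\{a^0_{\neg\ell},a^1_{\neg\ell},a^*_{\neg\ell}\}.$$
In each clause $\kappa$ choose a true literal $\ell$, and merge $d_{\kappa,J}$ with $d_{\kappa,J\cup\{\ell\}}$ for every $J\not\ni\ell$. All other classes are singletons. There are at most $n_1+2$ classes.

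For true $\ell$, both $\nu_\ell$ and $\nu_x^{00}$ give mass $2/3$ to $C_\ell$ and $1/3$ to $C'_\ell$. So the clause classes are ordinary. Each clause class contains one state of each parity, so $\{u_0,u_1\}$ is ordinary. The clock classes, the classes $C'_\ell$ and the singletons are ordinary by inspection.

The restriction of any row to $C_\ell$ is a multiple of $b_\ell$ or of $\frac12(m_x+a^i_\ell)$ for some $i$. Both lead to the class distribution $\frac12\{o\}+\frac14\{o_\ell\}+\frac14\{u_0,u_1\}$. Hence the partition is a WPE.

*Unsatisfiability gives case 2.* Let $\sim$ be a KME. Call a state *exposed* if it has a predecessor with no other successor in its class. By Definition 1, equivalent exposed states have the same successor classes. The states $a^*_\ell,b_\ell,d_{\kappa,J},u_i,c_j,c'_j$ are all exposed, because each has a predecessor with no other successor of the same label.

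Suppose that $u_0\sim u_1$. Then for every clause $\kappa$ there is a set $J$ of odd size with $d_{\kappa,\emptyset}\sim d_{\kappa,J}$. Pick $\ell\in J$, and let $x$ be its variable. The class $C$ of $b_\ell$ contains a successor of $d_{\kappa,\emptyset}$, which must lie in the support of $\nu^{00}_x$. So the probe of $\nu^{00}_x$ is a predecessor of $C$. The probe of $b_\ell$ reaches $o$ through $C$, and hence so does the probe of $\nu^{00}_x$. This forces $m_x\in C$.

Thus every clause contains a literal $\ell$ with $b_\ell\sim m_{\operatorname{var}(\ell)}$. These literals are consistent, since $b_x$ and $b_{\neg x}$ are exposed and have different successor classes. They yield a satisfying assignment, a contradiction. So $u_0\not\sim u_1$.

Now let $C\subseteq G_x$ be a class. Suppose that it contains two of the five states $m_x,a^0_x,a^1_x,a^0_{\neg x},a^1_{\neg x}$. One of them is some $a^i_\ell$, so the probe of $\nu_x^{ii}$ reaches $u_i$ through $C$. The probe of $\nu_x^{1-i,1-i}$ cannot do so, and is therefore not a predecessor of $C$. Of the five states, $C$ then contains exactly $a^i_x$ and $a^i_{\neg x}$. But now the probes of $\nu_x^{01}$ and $\nu_x^{10}$ are both predecessors of $C$, and only one reaches $o_x$ through $C$. This is impossible.

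So $C$ contains at most one of the five states, and the probes show that all members of $C$ are exposed. The nine states of $G_x$ have pairwise different sets of successor classes. Hence $C$ is a singleton.

It follows that the exposed states of each $G_\kappa$ have pairwise different sets of successor classes, so their classes are singletons too. Finally, $c_i\sim c_j$ implies $c'_i\sim c'_j$, which implies $c_{i+1}\sim c_{j+1}$, with indices modulo $N$. Any merger in the clock would thus give $c_0\sim c_j$ for some $j\ne0$, and then $u_0\sim u_1$. Therefore $\sim$ is the identity. ∎

**Corollary 3.** *It is NP-complete to decide whether a KS has a KME other than the identity. The same holds for WKMEs, and for WPEs of rational DTMCs. Unless $\mathrm P=\mathrm{NP}$, for no $\varepsilon\in(0,1)$ is there a polynomial-time algorithm that finds a proper quotient whenever one with at most $n^\varepsilon$ states exists.*

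*Proof.* A proposed partition can be checked in polynomial time. Every WPE is a KME, and KMEs and WKMEs coincide on the instances of Theorem 4. So in case 1 all three kinds of quotient can be small, and in case 2 all three are trivial. ∎

Repeated quotienting does not avoid this barrier, since in case 2 there is no first step to take.

## 7 Conclusions and Future Work

Extending the local condition of bisimulation from one step to two changes its algorithmic character. On Kripke structures and Markov chains, it becomes NP-complete to decide whether any states can be merged. On finite Markov chains, the generated equivalence becomes undecidable, and the smallest attainable size cannot be approximated within any sublinear factor.

These results leave room for heuristics and for restricted classes of systems. Our undecidability proof uses a reservoir that cannot be re-entered before the chain visibly restarts. It remains open whether convertibility is decidable when all transition probabilities are positive. Another question is which natural classes of Kripke structures admit optimal KME quotients in polynomial time.
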